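# Random Reshuffling Can Make Stochastic Average ADMM Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how stochastic average ADMM (SA-ADMM) depends on the order in which it visits the samples. The algorithm converges under independent sampling and under every fixed cyclic order. We show that, with the same parameters, it can diverge exponentially under random reshuffling. This happens on a strongly convex problem with a two-dimensional model parameter, in expectation for every sample size $n\ge10^4$, and almost surely for all sufficiently large $n$. Almost sure divergence extends to every shuffling rule that moves the samples by a fixed fraction of an epoch on average. We also give a correction that needs no extra gradients or stored points. Under random reshuffling, it restores the $\mathcal O(1/T)$ rate, with a constant no larger than the one known for independent sampling.

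## I. Introduction

The alternating direction method of multipliers (ADMM) [1], [2] is a standard tool for the convex problem
$$\min_{x,y}\ \Phi(x,y)\equiv\phi(x)+\psi(y)\quad\text{s.t.}\quad Ax+By=c.\tag{1}$$
In regularized risk minimization, $\phi$ contains an average of $n$ losses, and stochastic variants of ADMM [3], [4] use one of them per iteration. Zhong and Kwok [5] combined ADMM with the incremental surrogates of MISO [6], a method also known as Finito [7]. Their algorithm, SA-ADMM, has error $\mathcal O(1/T)$ after $T$ iterations. Later methods reduced its memory and added acceleration [8], [9]. All these analyses draw fresh samples independently at each iteration.

In practice, the data are often reshuffled and then read once per epoch. Without the constraint in (1), this is harmless. For strongly convex losses, the MISO iteration converges under any order that keeps visiting all samples [10], and rates under reshuffling are given in [11]. With a dual variable, the closest guarantee we know is for the primal-dual aggregated gradient method of [12]. It allows any order with gaps at most $D$, but needs a stepsize below $1/(LD^2)$, where $L$ is the smoothness constant.

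Does SA-ADMM inherit the indifference of MISO to the sampling order? We show that it does not, and that the failure is caused by the reshuffling itself. It is known that reshuffling can slow down stochastic gradient descent [13]. We are not aware of an earlier convex method that reshuffling destabilizes while independent sampling and all cyclic orders converge. For multi-block ADMM on linear systems the effect is the opposite: randomly permuting the blocks restores convergence in expectation [14].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^THx$. The imaginary unit is $\mathrm i$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. Symbols introduced in an appendix are local to it.

## II. Stochastic Average ADMM and Sampling Orders

Let $\phi=\frac1n\sum_{i=1}^n\ell_i+\Omega$, where each $\ell_i$ is convex and $L$-smooth, and $\Omega,\psi$ are closed, proper and convex. We assume that (1) has a solution $(x^*,y^*)$ and that the subproblems below have solutions.

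Iteration $t=0,1,\dots$ selects a sample $k(t)$. Let $\tau_i(t)$ be the last time up to $t$ at which sample $i$ was selected. Before its first selection $\tau_i(t)$ is negative, and $x_s=x_0$ for $s<0$. The surrogate of [5] is
$$P_t(x)=\frac1n\sum_{i=1}^n\Big[\ell_i(x_{\tau_i(t)})+\nabla\ell_i(x_{\tau_i(t)})^T(x-x_{\tau_i(t)})+\frac L2\|x-x_{\tau_i(t)}\|^2\Big],$$
and the updates are
$$x_{t+1}=\arg\min_x\ P_t(x)+\Omega(x)+\frac\rho2\|Ax+By_t-c+\alpha_t\|^2+\frac12\|x-x_t\|_H^2,\tag{2}$$
$$y_{t+1}=\arg\min_y\ \psi(y)+\frac\rho2\|Ax_{t+1}+By-c+\alpha_t\|^2,\tag{3}$$
$$\alpha_{t+1}=\alpha_t+Ax_{t+1}+By_{t+1}-c.\tag{4}$$
The choice $H=0$ is SA-ADMM. The inexact Uzawa choice $H=L_AI-\rho A^TA\succeq0$ is SA-IU-ADMM.

Let $\bar x_T,\bar y_T$ be the averages of iterates $1,\dots,T$. For $\gamma>0$, put
$$\mathcal E_T=\Phi(\bar x_T,\bar y_T)-\Phi(x^*,y^*)+\gamma\|A\bar x_T+B\bar y_T-c\|.$$
For independent uniform sampling, the result of [5] is
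$$\mathbb E\,\mathcal E_T\le\frac1{2T}\Big\{\|x^*-x_0\|_H^2+wL\|x^*-x_0\|^2+\rho\|B(y^*-y_0)\|^2+\frac{2\gamma^2}\rho+2\rho\|\alpha_0\|^2\Big\}\tag{5}$$
with $w=n$.

Without replacement, epoch $e$ consists of iterations $en,\dots,en+n-1$ and visits each sample once. A *shuffling rule* is the law of a permutation $\sigma$ of $\{0,\dots,n-1\}$. The sample at position $j$ of epoch $e-1$ moves to position $\sigma_e(j)$ of epoch $e$, where the $\sigma_e$ are independent copies of $\sigma$. The *displacement* of the rule is $n^{-2}\sum_j\mathbb E|\sigma(j)-j|$.

A cyclic order has displacement $0$. Random reshuffling, in which $\sigma$ is uniform, has displacement about $1/3$. Alternating forward and backward sweeps have displacement about $1/2$.

## III. Reshuffled SA-ADMM

### A. Test Problems

Take an invertible $V\in\mathbb R^{d\times d}$, an invertible diagonal $W$, and numbers $\eta>0$ and $\mu\in(0,1]$. Let $\Omega=\psi=0$, and set
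$$\ell_i(x)=\frac{\mu L}2\|x\|^2,\quad A=\begin{bmatrix}WV^{-1}/n\\V^{-1}\end{bmatrix},\quad B=\begin{bmatrix}0\\-I\end{bmatrix},\quad c=0,\quad\rho=\frac{nL}\eta.\tag{6}$$
The unique primal-dual solution is zero. One can make $L$ the exact smoothness constant by appending an unconstrained coordinate with curvature $L$. This does not affect the other coordinates.

Let $q_t=V^{-1}x_t$ and $\Gamma=V^TV$, and let $\lambda_t$ be the first block of $\alpha_t$. A hat denotes the average over the stored times, so that $\hat q_t=\frac1n\sum_iq_{\tau_i(t)}$.

Suppose that $y_0=q_0$ and that the second block of $\alpha_0$ is zero. By (3) and (4), the same holds at every time. The optimality condition of (2) with $H=0$ then gives
$$\lambda_{t+1}=\lambda_t+\frac1nWq_{t+1},\qquad q_{t+1}=q_t-\frac1nW\lambda_{t+1}-\frac\eta n\Gamma\big(q_{t+1}-(1-\mu)\hat q_t\big).\tag{7}$$
Summing the first equation, we obtain
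$$\lambda_T-\lambda_0=\frac TnWV^{-1}\bar x_T,\qquad\mathcal E_T\ge\frac\gamma T\|\lambda_T-\lambda_0\|.\tag{8}$$

### B. Discussion

Define the *lifetime* of $x_s$ as
$$\Lambda_s=\min\{t>s:k(t)=k(s)\}-s.$$
This is the number of surrogates in which $x_s$ is stored. Its conditional mean is $n$ under both independent and cyclic sampling. Under random reshuffling, it is $(3n-1)/2-j$ at position $j$ of an epoch. Early iterates thus receive about three times the weight of late ones.

Unequal weights do not hurt MISO, because averaging cannot increase the largest distance to the solution. In (7), however, the multiplier turns each coordinate into an oscillator, with frequencies given by $W$. The unequal weights recur every epoch, and can feed energy into two oscillators whose frequencies add up to one cycle per epoch. This mechanism is known in mechanics as combination resonance [15]. The task is to show that it can overcome the damping supplied by the surrogate.

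### C. Divergence Analysis

We first consider the expected error that appears in (5). The proof is in Appendix A.

**Theorem 1.** *For every $n\ge10^4$, there are a problem (6) with $d=2$ and a starting point for which SA-ADMM with random reshuffling satisfies*
$$\limsup_{T\to\infty}\frac1T\log\mathbb E\,\mathcal E_T>0.$$

For large $n$, divergence is not due to rare events, and it is not specific to uniform permutations. The proof is in Appendix B.

**Theorem 2.** *For every $\Delta>0$, there are $n_0$ and $d_0$ with the following property. For every $n\ge n_0$ and every shuffling rule with displacement at least $\Delta$, there is a problem (6) with $d\le d_0$ on which SA-ADMM, from Lebesgue-almost every $(x_0,y_0,\alpha_0)$, satisfies*
$$\limsup_{T\to\infty}\frac1T\log\|\bar x_T\|>0\quad\text{almost surely.}\tag{9}$$
*For random reshuffling, one can take $d=2$.*

If the permutations can be chosen freely, both variants fail for every $n\geq 2$. The proof is in Appendix C.

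**Theorem 3.** *For every $n\ge2$, there are a scalar strongly convex problem, parameters $\rho,L_A$, a starting point and a periodic sequence of permutations for which both SA-ADMM and SA-IU-ADMM satisfy (9).*

**Remark 1.** These are worst-case results. The problems are tuned to $n$, the growth rates are small, and $n_0$ is not explicit. Theorems 1 and 2 concern $H=0$. We do not settle whether SA-IU-ADMM always converges under random reshuffling.

## IV. Balanced SA-ADMM

### A. Algorithm

We now compensate for the unequal lifetimes. Let $o(t)=\tau_{k(t)}(t-1)$ be the time of the stored point that iteration $t$ overwrites. Keep (3) and (4), and add to the objective in (2) the term
$$\frac L2\Big(a_t\|x-x_t\|^2+b_t\|x-x_{o(t)}\|^2\Big),\tag{10}$$
with the weights in Table I.

**Table I.** Weights in (10) and the resulting constant in (5). Here $j=t\bmod n$.

| Order | $a_t$ | $b_t$ | $w$ |
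|---|---|---|---|
| independent uniform | $0$ | $0$ | $n$ |
| cyclic | $0$ | $0$ | $\frac{n+1}2$ |
| random reshuffling | $\frac{(j+1-n/2)^2}{2n}$ | $0$ | $\frac{5n+4}8$ |
| gaps at most $D$ | $\sum_{0\le s<t}\big(1-\frac{s-o(s)}n\big)$ | $\frac{D-t+o(t)}n$ | $D+\frac Dn-\frac{n+1}2$ |

The last row covers any order in which every $D$ consecutive iterations visit all samples. In that row, the $i$th distinct sample to be selected is assigned the initial time $i-n-1$. Every sequence of permutations qualifies with $D=2n-1$.

### B. Discussion

Both points in (10) are already in memory, and the weights require no knowledge of the future order. Under random reshuffling, the correction is one proximal term whose weight is a parabola over the epoch. When $H=0$ and $\Omega=0$, the linear system in (2) changes only by a multiple of the identity, so one eigendecomposition of $A^TA$ serves all iterations.

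The analysis combines the standard ADMM inequality of He and Yuan [16] with a count of lifetimes. For cyclic orders, this count resembles the order-specific norm of [11].

### C. Convergence Analysis

The proof of the following is in Appendix D.

**Theorem 4.** *For every $H\succeq0$ and each row of Table I, bound (5) holds with the listed $w$. In the second and fourth rows, it holds without the expectation.*

**Remark 2.** The first row is the result of [5]. The third has $w\le n$ for $n\ge2$. In comparison, the stepsize condition of [12] leads to a coefficient of order $n^2$ under reshuffling.

**Remark 3.** On the problems (6), the proof also gives $x_t\to0$ almost surely. The first two rows leave the algorithm unchanged. Hence, on the problems of Theorems 1 and 2, SA-ADMM converges with the same $L$ and $\rho$ under independent sampling and under every cyclic order.

## V. An Example: The Generalized Lasso

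The instability also occurs in the generalized lasso [17], the model used in the experiments of [5]. Here $\psi(y)=\|y\|_1$ and the constraint is $Ax=y$.

**Corollary 1.** *For all large $n$, there is a strongly convex generalized lasso problem in three variables whose primal-dual solution is unstable for SA-ADMM with random reshuffling. That is, there are starting points arbitrarily close to it from which the iterates almost surely leave a fixed neighborhood.*

*Proof.* Take $V,W,\mu,\rho$ from Theorem 2 with $d=2$. For $x=(x',x'')\in\mathbb R^2\times\mathbb R$ and $q=V^{-1}x'$, set
$$\ell_i(x)=\frac{\mu L}2\|x'\|^2+\frac L2\Big(x''-1-\frac{2\sqrt2}L\Big)^2,\qquad Ax=\Big(\frac{Wq}n,\ \frac{x''\mathbf 1+q}{\sqrt2},\ \frac{x''\mathbf 1-q}{\sqrt2}\Big).$$
The solution is $x'=0$, $x''=1$, with multiplier $\alpha^*=(0,\mathbf 1/\rho,\mathbf 1/\rho)$. Start from $x_0''=1$ and $\alpha_0=\alpha^*$, and let $y_0$ be $Ax_0$ with its first block set to zero.

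As long as $\|q_t\|_\infty<1$ and $\|\lambda_t\|_\infty<1/\rho$, soft thresholding in (3) keeps the first block of $y_t$ at zero and its other blocks equal to those of $Ax_t$. The coordinate $x_t''$ and the last two blocks of $\alpha_t$ stay fixed, and $(q_t,\lambda_t)$ follows (7). By Appendix B, (7) is almost surely unbounded when $\lambda_0=0$ and $q_0$ is any nonzero multiple of the first coordinate vector. ∎

## VI. Conclusion

In this paper, we showed that SA-ADMM is safe with independent sampling or a single shuffle, but can diverge when the data are reshuffled between epochs. The cause is the unequal lifetimes of the stored iterates, and balancing them restores the $\mathcal O(1/T)$ rate. It remains to find the smallest $n$ at which random reshuffling can fail, and to decide whether SA-IU-ADMM needs the correction under random reshuffling.

## Appendix A: Proof of Theorem 1

*1) Reduction.* Take $\eta=1$ and $W=\mathrm{diag}(h,\nu)$, with $\nu^2=39.43$ and $h>0$ small. Start from $q_0=0$ and $\lambda_0=(-1/n,0)$. Let $m_e$ be the average of $\mathbb Eq_t$ over epoch $e$, with $m_{-1}=0$. Since $\sigma_e$ is uniform and independent of the iterates of epoch $e-1$,
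$$n(\mathbb E\hat q_t-\mathbb E\hat q_{t-1})=\mathbb Eq_t-m_{e-1}\quad\text{for $t$ in epoch $e$}.\tag{11}$$
Hence $(\mathbb Eq_{en},\mathbb E\lambda_{en},m_{e-1})$ evolves by a fixed matrix, which is continuous in $(\Gamma,\mu)$. By (8) and $q_t=nW^{-1}(\lambda_t-\lambda_{t-1})$, it suffices to show that this vector grows exponentially.

Such growth means that the initial vector has a nonzero spectral projection on the eigenvalues outside the unit circle. This is an open condition. We may therefore take $\mu=0$ and $\Gamma=\mathbf 1\mathbf 1^T/100$, and afterwards perturb to $\mu>0$ and $\Gamma\succ0$, with $V=\Gamma^{1/2}$.

*2) Transforms.* Suppose there is no exponential growth. Then $Q=\sum_t\mathbb Eq_tz^{-t}$ converges for $|z|>1$. Put
$$X=\mathbf 1^TQ,\qquad Y=\sum_t\mathbf 1^T\mathbb E(q_t-\hat q_{t-1})z^{-t},\qquad\delta=n(1-1/z).$$
By (7),
$$(\delta+h^2/\delta)Q_1=-Y/100+h/(z\delta),\qquad(\delta+\nu^2/\delta)Q_2=-Y/100.$$
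Thus $ZX+Y=\beta$, where
$$Z=\frac{100(\delta^2+h^2)(\delta^2+\nu^2)}{\delta(2\delta^2+h^2+\nu^2)},\qquad\beta=\frac{100h(\delta^2+\nu^2)}{z\delta(2\delta^2+h^2+\nu^2)}.$$

Write $z=e^{\zeta/n}$ and fix $s$ with $\mathrm{Re}\,s>0$. A subscript $j$ denotes evaluation at $\zeta=s+2\pi\mathrm ij$, for $-n/2<j\le n/2$. Let $U=\sum_jX_j/(z_j\delta_j)$. Expanding $(e^s-1)/(z_j-1)=\sum_{r=0}^{n-1}z_j^r$ gives
$$(e^s-1)U=n\sum_k\mathbf 1^Tm_k\,e^{-ks}.$$
The transform of (11) therefore yields
$$Y_j=\Big(1-\frac1{z_j\delta_j}\Big)X_j+\frac{(1-e^{-s})^2}{z_j\delta_j^2}U.$$
Put $g=Z+1-1/(z\delta)$ and $F=1/(z^2\delta^3g)$. Solving for $X_j$ and summing, we obtain
$$\Big[1+(1-e^{-s})^2\sum_jF_j\Big]U=\sum_j\frac{\beta_j}{z_j\delta_jg_j}.\tag{12}$$
We will find $s$ with $\mathrm{Re}\,s>0$ at which the bracket vanishes and the right side does not.

*3) The terms with $j\ne0$.* Set $h=s=0$ and $u=\nu^2/\delta^2$, and let primes denote derivatives in $\zeta$. Then
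$$Z=100\delta\frac{1+u}{2+u},\qquad Z'=\frac{100(2+u+u^2)}{z(2+u)^2},\qquad F'=-F\Big(\frac{g'}g+\frac{2+1/z}\delta\Big).$$

For $|j|\ge2$, we have $|\delta|=2n|\sin(\pi j/n)|\ge\max(4|j|,12.5)$, so $|u|\le0.26$. Hence $|g|\ge30|\delta|$ and $|g'|\le80$, and $|F'|\le|F|\le1/(30|\delta|^4)$. These bounds sum to less than $10^{-4}$.

For $j=1$, we have $\delta=2\mathrm in\sin(\pi/n)e^{-\mathrm i\pi/n}$. Write $\pm\epsilon$ for a complex error of modulus at most $\epsilon$. For $n\ge10^4$,
$$\delta^2+\nu^2=-0.04842+8\pi^3\mathrm i/n\pm2\cdot10^{-5},\qquad|1+u|\le0.0014.$$
Put $r=400\pi^2/n\in(0,0.4)$ and $g_*=1+r+0.93\,\mathrm i$. Substitution gives
$$g=g_*\pm0.003,\qquad g'=200\pm1,\qquad|F|\le0.003,\qquad F'=-\frac{200\,\mathrm i}{8\pi^3g_*^2}(1\pm0.02).$$
Moreover, $|g_*|^2\ge1.86$ and
$$\mathrm{Re}\frac{\mathrm i}{g_*^2}=\frac{1.86(1+r)}{((1+r)^2+0.93^2)^2}\ge0.32.$$
Therefore $\mathrm{Re}\,F'\le-0.24$. The term $j=-1$ is the complex conjugate. For fixed $n$ and $s=O(h)$, it follows that
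$$R:=\sum_{j\ne0}F_j=R_0+R_1s+O(h^2),$$
with real coefficients satisfying $|R_0|\le0.007$ and $R_1\le-0.47$.

*4) An unstable root.* Omit the subscript $j=0$. The bracket in (12) vanishes when
$$1-z\delta-z\delta Z=\frac{(1-e^{-s})^2}{z\delta^2\,[1+(1-e^{-s})^2R]}.\tag{13}$$
For $s=O(h)$, the following expansions hold up to $O(h^4)$:
$$z\delta=s+\frac{s^2}{2n}+\frac{s^3}{6n^2},\qquad z\delta Z=100\Big(s^2+h^2+\frac{h^2s}n\Big),$$
$$\frac{z\delta^2}{s^2}=1+\frac{s^2}{12n^2},\qquad\frac{(1-e^{-s})^2}{s^2}=1-s+\frac{7s^2}{12}-\frac{s^3}4.$$
So (13) reads $100h^2(1+s/n)+as^2+bs^3=O(h^4)$, with an analytic remainder, where
$$a=100+\frac7{12}-R_0+\frac1{2n}-\frac1{12n^2}\in(100,101),\qquad b=-\frac14+2R_0-R_1+\frac1{4n^2}>0.2.$$
The implicit function theorem, applied to $s/h$, gives a root
$$s=\frac{10\,\mathrm i}{\sqrt a}h+\frac{50}{a^2}\Big(b-\frac an\Big)h^2+O(h^3).$$
Since $a/n<0.02$, its real part is positive for small $h$.

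On the right of (12), the terms with $j\ne0$ are $O(h)$. The term $j=0$ is $-100h/s+o(1)$, which has a nonzero limit. This contradicts (12). ∎

## Appendix B: Proof of Theorem 2

Let $J$ be uniform on $\{0,\dots,n-1\}$ and independent of $\sigma$. If the theorem fails, there is a sequence of rules with $n\to\infty$ and displacement at least $\Delta$ whose $N$th member has no divergent problem of dimension at most $N$. As for limits of permutations [18], pass to a subsequence along which $(J/n,\sigma(J)/n)$ converges in law to a pair $(u,v)$. Both $u$ and $v$ are uniform on $[0,1]$, and $\mathbb E|u-v|\ge\Delta$.

It suffices to construct divergent problems of one fixed dimension for all late members of such a convergent sequence.

*1) Choice of frequencies.* For nonzero integers $j,j'$, put
$$a_j=\mathbb E[(v-u)e^{2\pi\mathrm iju}],\qquad b_j=\mathbb E[(v-u)e^{-2\pi\mathrm ijv}],\qquad\nu_{j,j'}=\mathbb E\,e^{2\pi\mathrm i(ju-j'v)}.$$
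We claim that there is a path $j_1,\dots,j_p$ with $b_{j_1}\ne0$, $a_{j_p}\ne0$, and $\nu_{j_k,j_{k+1}}\ne0$ for all $k<p$.

On the zero-mean functions in $L^2[0,1]$, define the contraction $(Mf)(v)=\mathbb E[f(u)\mid v]$ and the functional $\varphi(f)=\mathbb E[(v-u)f(u)]$. In the Fourier basis, they have coefficients $\nu_{j,j'}$ and $a_j$. For $\iota(s)=s-\frac12$, the function $\iota-M\iota$ has coefficients $b_j$.

Let $\mathcal S$ be the closed span of the harmonics that can be reached from $\{j:b_j\ne0\}$ through nonzero entries $\nu_{j,j'}$. It is $M$-invariant and contains $\iota-M\iota$, so it contains every $\iota-M^k\iota$. By the mean ergodic theorem, it contains $\iota-f$ for some $f$ with $Mf=f$. For this $f$,
$$\mathbb E|f(u)-f(v)|^2=2\|f\|^2-2\,\mathrm{Re}\langle Mf,f\rangle=0,$$
and so $\varphi(f)=\mathbb E[vf(v)]-\mathbb E[uf(u)]=0$. Hence
$$\varphi(\iota-f)=\varphi(\iota)=-\tfrac12\mathbb E(v-u)^2\ne0.$$
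Thus $a_j\ne0$ for some reachable $j$, which proves the claim.

Fix a shortest path. Its entries are distinct, and
$$b_{j_k}=0\ \ (k>1),\qquad a_{j_k}=0\ \ (k<p),\qquad\nu_{j_l,j_k}=0\ \ (k>l+1).\tag{14}$$
Set $d=p+1$ and $j_0=0$, and index coordinates by $0,\dots,p$. The label $f$ will denote the coordinates $1,\dots,p$. For random reshuffling, $u$ and $v$ are independent and $a_1=b_1=\mathrm i/(2\pi)$, so $d=2$.

*2) A bound valid for all permutations.* Let $h_t$ be an $n$-periodic sequence of real or complex vectors with zero mean. Over any epoch after the first,
$$\sum_t\mathrm{Re}\langle h_t,h_t-\hat h_t\rangle\ge\frac14\sum_t\|h_t\|^2.\tag{15}$$
Indeed, at position $j$ the stored times are the first $j+1$ of the current epoch and all but $j+1$ of the previous one. Since the mean is zero, $n\hat h_t$ is a difference of two sums of $j+1$ terms each. After cancellation, at most $2\min(j+1,n-1-j)$ distinct terms remain, and the average of this number over $j$ is at most $n/2$. Cauchy–Schwarz gives $\sum\|\hat h_t\|^2\le\frac12\sum\|h_t\|^2$, and (15) follows because $1-1/\sqrt2>1/4$.

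*3) Negative damping.* Let $\omega_k=\omega+2\pi j_k$ and $\chi_k(t)=e^{\mathrm i\omega_kt/n}$. Counting time from the start of any epoch after the first, define
$$G^{(n)}_{kl}=\frac1n\sum_{t=0}^{n-1}\overline{\chi_k(t)}\,\big(\chi_l(t)-\mathbb E\hat\chi_l(t)\big).$$
Group the terms by stored position, and use $\chi_l(j-n)\overline{\chi_k(t)}=\chi_l(j)\overline{\chi_k(t+n)}$. For large $n$, this gives
$$G^{(n)}_{kl}=\delta_{kl}-\mathbb E\Big[\frac{\chi_l(J)}n\sum_{t=J}^{n+\sigma(J)-1}\overline{\chi_k(t)}\Big]\ \longrightarrow\ G_{kl}=\delta_{kl}-\mathbb E\Big[e^{\mathrm i\omega_lu}\int_u^{1+v}e^{-\mathrm i\omega_ks}\,ds\Big].$$
For $k,l\ge1$, evaluating the integral as $\omega\to0$ yields
$$\mathrm{Re}\,G_{00}=O(\omega^2),\qquad G_{0l}=-a_{j_l}+O(\omega),$$
$$G_{k0}=-\frac{\omega b_{j_k}}{2\pi j_k}+O(\omega^2),\qquad G_{kl}=\frac{\nu_{j_l,j_k}}{2\pi\mathrm ij_k}+O(\omega)\quad(k\ne l).$$

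Let $\Gamma_0=\frac12(I+\mathbf 1\mathbf 1^T)$, and let $E$ be the orthogonal projection on coordinate $1$. For $\theta\in\{0,1\}$, put
$$\mathcal G=\Gamma_0\circ G+\mathrm i\theta E=\tfrac12(G+\mathrm{diag}\,G)+\mathrm i\theta E,$$
and let $N_\theta$ be the block $\mathcal G_{ff}$ at $\omega=0$. By (15), the Hermitian part of $N_\theta$ is at least $I/4$. By (14), the Schur complement $S=\mathcal G_{00}-\mathcal G_{0f}\mathcal G_{ff}^{-1}\mathcal G_{f0}$ satisfies
$$\mathrm{Re}\,S=-\omega\,\mathrm{Re}\,\kappa_\theta+O(\omega^2),\qquad\kappa_\theta=\frac{a_{j_p}b_{j_1}}{8\pi j_1}(N_\theta^{-1})_{p1}.$$

The subdiagonal entries of $N_\theta$ are nonzero, and the entries below them vanish. So $(N_\theta^{-1})_{p1}$ is, up to sign, the product of the subdiagonal entries divided by $\det N_\theta$. Hence $\kappa_\theta\ne0$, and
$$\kappa_0/\kappa_1=\det N_1/\det N_0=1+\mathrm i(N_0^{-1})_{11}.$$
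This ratio is not real, because $\mathrm{Re}(N_0^{-1})_{11}>0$. We can therefore fix $\theta$ with $\mathrm{Re}\,\kappa_\theta\ne0$. Take $\omega=\pm2\pi/m$ with the sign of $\mathrm{Re}\,\kappa_\theta$. For every large integer $m$,
$$\mathrm{Re}\,S<0.\tag{16}$$

*4) Blocks of $m$ epochs.* Block $r=0,1,\dots$ starts at iteration $n+rmn$. Count time from its start, and let $W_0=\mathrm{diag}(\omega_k)$, so that $e^{\mathrm imW_0}=I$. Define a real-linear map on $\mathbb C^d$ by
$$R_rZ=\frac1n\sum_{t=0}^{mn-1}e^{-\mathrm iW_0t/n}\,\Gamma_0(\xi_t-\hat\xi_t)+\frac{\mathrm im\theta}2EZ,\qquad\xi_t=\mathrm{Re}(e^{\mathrm iW_0t/n}Z).$$
It depends only on the permutations $\sigma_e$ of that block, and $\|R_r\|\le K$ for some $K$ independent of $n$.

In $\mathbb ER_rZ$, the terms in $\overline Z$ acquire a factor $e^{-2\mathrm i\omega}$ per epoch, so they cancel over the block. Therefore
$$\mathbb ER_r\to\frac m2\mathcal G\quad\text{as }n\to\infty.\tag{17}$$

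If $m$ is large enough, then for large $n$ and every realization,
$$\mathrm{Re}\langle Z,R_rZ\rangle\ge\|Z\|^2\quad\text{whenever }Z^0=0.\tag{18}$$
To see this, put $h_t=\Gamma_0^{1/2}\xi_t$. The left side equals $\frac1n\sum_t\langle h_t,h_t-\hat h_t\rangle$. On any two consecutive epochs, $h_t$ is within $O(|\omega|)\|Z\|$ of an $n$-periodic sequence with zero mean, with a constant depending only on $p$. Also, $\frac1n\sum_t\|h_t\|^2\ge\frac m4\|Z\|^2$ over the block, since $\Gamma_0\succeq I/2$. By (15), the left side is at least $m(1/16-C_p|\omega|)\|Z\|^2$. As $m|\omega|=2\pi$, this proves (18).

From now on, $m$ is fixed so that (16) and (18) hold.

*5) The problem and its block map.* For a small $\varepsilon>0$, take in (6)
$$\eta=\mu=\varepsilon^4,\qquad D=\mathrm{diag}(\varepsilon,1,\dots,1),\qquad V=\Gamma_0^{1/2}D,\qquad W=W_0-\frac{\eta\theta}2E.$$
Let $n\ge\eta^{-2}$ be so large that the error in (17) is at most $\eta$. The constants below do not depend on $\varepsilon$, $n$ or the realization.

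With $z_t=q_t+\mathrm i\lambda_t$, recursion (7) becomes
$$(I-\mathrm iW/n)z_{t+1}=z_t-\frac\eta n\Gamma\,\mathrm{Re}\big(z_{t+1}-(1-\mu)\hat z_t\big).$$
Suppose that each earlier step changed $\|z\|$ by a factor in $[1-1/n,1+1/n]$. Stored points are less than $2n$ steps old, so $\|\hat z_t\|\le16\|z_t\|$. It follows that
$$z_{t+1}=e^{\mathrm iW_0/n}\Big[z_t-\frac\eta n\Big(\Gamma\,\mathrm{Re}(z_t-\hat z_t)+\frac{\mathrm i\theta}2Ez_t\Big)\Big]+O\Big(\frac{\eta^2}n\Big)\|z_t\|.\tag{19}$$
For small $\eta$, this step obeys the same bound on the norm. So (19) holds for all $t$ by induction.

Let $Z_r$ be the value of $z$ at the start of block $r$. It is independent of $R_r$. By (19), in the time of that block, $z_t=e^{\mathrm iW_0t/n}Z_r+O(\eta)\|Z_r\|$ for $-n\le t\le mn$. Multiply (19) by $e^{-\mathrm iW_0(t+1)/n}$, insert this estimate in the terms of order $\eta/n$, and sum. Since $\Gamma=D\Gamma_0D$,
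$$Z_{r+1}=Z_r-\eta DR_rDZ_r+O(\eta^2)\|Z_r\|.\tag{20}$$

*6) Almost sure growth.* The cone $\|Z^f\|\le2K\varepsilon|Z^0|$ is invariant for small $\varepsilon$. Indeed, if $Z_r$ lies in it, then (18) and (20) give
$$|Z_{r+1}^0|\ge\big(1-O(\eta\varepsilon^2)\big)|Z_r^0|,$$
$$\|Z_{r+1}^f\|\le(1-\eta)\|Z_r^f\|+\big(K\eta\varepsilon+O(\eta^2)\big)|Z_r^0|\le2K\varepsilon(1-\eta/3)|Z_r^0|.$$
Start from $q_0=(1,0,\dots,0)$ and $\lambda_0=0$. Then $Z_0=e^{\mathrm i\omega}q_0+O(\eta)$ lies in the cone.

Define $U_r=Z_r^0-\varepsilon\,\mathcal G_{0f}\mathcal G_{ff}^{-1}Z_r^f$. In the cone, $U_r=(1+O(\varepsilon^2))Z_r^0$ and $U_{r+1}/U_r=1+O(\eta)$. By (17) and (20),
$$\mathbb E[U_{r+1}-U_r\mid\text{past}]=-\frac m2\eta\varepsilon^2SZ_r^0+O(\eta^2)|Z_r^0|.$$
Consequently,
$$\mathbb E\big[\log|U_{r+1}/U_r|\ \big|\ \text{past}\big]=\frac m2\eta\varepsilon^2\big(-\mathrm{Re}\,S+O(\varepsilon^2)\big).$$
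By (16), this is bounded below by a positive constant once $\varepsilon$ is fixed small enough. The increments are bounded, so the strong law for martingale differences gives $\liminf_r r^{-1}\log|U_r|>0$ almost surely.

In each block, $e^{\mathrm i\omega t/n}Z_r^0$ makes a full turn. So $\|\lambda_T\|\ge|Z_r^0|/2$ at some time $T$ of the block, and (8) gives (9) for this starting point.

Finally, for each realization, the iterates are linear in $(x_0,y_0,\alpha_0)$. The starting points that violate the inequality in (9) thus form a subspace, which is almost surely proper. Fubini's theorem completes the proof. ∎

## Appendix C: Proof of Theorem 3

Take $\ell_i(x)=h^2Lx^2/2$, the constraint $x=0$, and $\rho=L_A=h^2L$. Then $H=0$, so the two variants coincide. With $\lambda_t=h\alpha_t$,
$$x_{t+1}=(1-h^2)\hat x_t-h\lambda_{t+1},\qquad\lambda_{t+1}=\lambda_t+hx_{t+1}.$$
Consider the words $C=(1,\dots,n,1,\dots,n)$ and $F=(1,\dots,n,n,\dots,1)$. Each acts on the stored points, $x_t$ and $\lambda_t$ by a matrix $M_h=M_0+hM'+O(h^2)$.

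The matrix $M_0$ fixes $\lambda_t$. On the other coordinates it is row-stochastic, with a positive column for $x_t$. So $M_0^k$ converges to a projection $\Pi$ onto the plane on which all stored points equal $x_t$. First-order perturbation of the semisimple eigenvalue $1$ [19, Ch. II] gives
$$M_h^{\lfloor s/h\rfloor}\to e^{s\Pi M'\Pi}\,\Pi\quad\text{as }h\to0.$$
On the plane, this limit is the flow of $\dot x=-v\lambda$, $\dot\lambda=x$ over time $2ns$. Here $v=\lim\xi_t/t$ for the recursion $\xi_{t+1}=\hat\xi_t+1$ under repetition of the word.

If the forcing $1$ is replaced by a $2n$-periodic $f_t$, this speed becomes $\sum_{t=0}^{2n-1}\kappa_tf_t$. All the weights $\kappa_t$ are positive, since an impulse raises all later iterates. The sequence $\xi_t=t$ corresponds to $f_t=\frac1n\sum_i(t+1-\tau_i(t))$, an average of $n$ distinct positive integers. Under $C$ this always equals $(n+1)/2$. Under $F$ it is at least as large, and strictly larger after a repeated index. Therefore $0<v_F<v_C=2/(n+1)$.

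A quarter turn of the flow maps $(x,\lambda)$ to $(-\sqrt v\lambda,\,x/\sqrt v)$. Repeat $C$ for a quarter turn, then $F$ for a quarter turn, and continue periodically. As $h\to0$, the matrix of one period tends to a matrix of rank two that acts on the plane as
$$\mathrm{diag}\big(-\sqrt{v_F/v_C},\ -\sqrt{v_C/v_F}\big).$$
For small $h$, it therefore has a simple eigenvalue of modulus above one. By continuity, the starting point $(x_0,\lambda_0)=(0,1)$ has a nonzero component along its eigenvector, and that eigenvector has a nonzero $\lambda$-coordinate. Since $\lambda_T-\lambda_0=hT\bar x_T$, (9) follows. ∎

## Appendix D: Proof of Theorem 4

The weights in Table I are nonnegative. In the last row, the choice of initial times ensures $t-o(t)\le D$. Moreover,
$$a_t=\frac1n\sum_i\big(t-\tau_i(t-1)\big)-\frac{n+1}2\ge0,$$
because the summands are distinct positive integers.

*1) One iteration.* Let $f_t$ be the objective in (2), with (10) added and the $\rho$-term removed. It is strongly convex with respect to the matrix $L(1+a_t+b_t)I+H$. Put $r=\alpha_{t+1}-\alpha_t$ and $g=B(y_{t+1}-y_t)$. The optimality conditions are
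$$-\rho A^T(\alpha_{t+1}-g)\in\partial f_t(x_{t+1}),\qquad-\rho B^T\alpha_{t+1}\in\partial\psi(y_{t+1}).$$
With $e_s=\|x_s-x^*\|^2$, smoothness and convexity give
$$P_t(x_{t+1})\ge\frac1n\sum_i\ell_i(x_{t+1}),\qquad P_t(x^*)\le\frac1n\sum_i\Big[\ell_i(x^*)+\frac L2e_{\tau_i(t)}\Big].$$

Apply the two subgradient inequalities at $(x^*,y^*)$, and add $\rho\,\alpha^Tr$ for an arbitrary vector $\alpha$. The terms containing $\rho$ are
$$-\rho(\alpha_{t+1}-\alpha)^Tr+\rho\,g^T\big(r-B(y_{t+1}-y^*)\big).$$
They equal the one-step decrease of $\frac\rho2\|\alpha_t-\alpha\|^2+\frac\rho2\|B(y_t-y^*)\|^2$, minus $\frac\rho2\|r-g\|^2$. Hence
$$\Phi(x_{t+1},y_{t+1})-\Phi(x^*,y^*)+\rho\,\alpha^Tr\le\Psi_t-\Psi_{t+1}+\frac L2N_t,\tag{21}$$
where
$$\Psi_t=\frac12\|x_t-x^*\|_H^2+\frac\rho2\|B(y_t-y^*)\|^2+\frac\rho2\|\alpha_t-\alpha\|^2,$$
$$N_t=\frac1n\sum_ie_{\tau_i(t)}+a_te_t+b_te_{o(t)}-(1+a_t+b_t)e_{t+1}.$$

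*2) Counting lifetimes.* For $1\le s\le T$, the coefficient of $e_s$ in $\sum_{t<T}N_t$ is at most
$$\frac{\Lambda_s}n+a_s+b_{s+\Lambda_s}-(1+a_{s-1}+b_{s-1}).\tag{22}$$
Note that $e_s$ is determined by $k(0),\dots,k(s-1)$. We check that (22) has conditional mean zero, and bound the total coefficient of $e_0$, including the negative times.

- **Independent sampling.** The conditional mean of $\Lambda_s$ is $n$. The negative times contribute at most $n-1$ in expectation, and time $0$ contributes at most $1$.
- **Cyclic order.** Here $\Lambda_s=n$. The coefficient of $e_0$ is at most $\frac{n-1}2+1$.
- **Random reshuffling.** At position $j$, the conditional mean of $\Lambda_s/n$ is $\frac{3n-1-2j}{2n}$, while $a_s-a_{s-1}=\frac{2j+1-n}{2n}$, also for $j=0$. These add up to $1$. The expected coefficient of $e_0$ is at most $\frac{n-1}2+\frac{3n-1}{2n}+a_0=\frac{5n+4}8$.
- **Gaps at most $D$.** Here $\Lambda_s/n+b_{s+\Lambda_s}=D/n$ and $a_s-a_{s-1}=1+b_{s-1}-D/n$, so (22) is identically zero. Each time $s=-n,\dots,0$ contributes at most $(D+s)/n$, for a total of $D+\frac Dn-\frac{n+1}2$.

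Thus $\mathbb E\sum_{t<T}N_t\le we_0$, and no expectation is needed in the second and fourth cases.

*3) Summation.* Inequality (21) holds for all $\alpha$ on every realization. Sum it, apply Jensen's inequality, and choose $\alpha$ of norm $\gamma/\rho$ in the direction of $A\bar x_T+B\bar y_T-c$. Since $\|\alpha_0-\alpha\|^2\le2\|\alpha_0\|^2+2\gamma^2/\rho^2$, we obtain (5).

On the problems (6), the choice $\alpha=0$ gives $\sum_t\mathbb E\|x_t\|^2<\infty$. This proves Remark 3. ∎
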